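# DISCRETE DYNAMIC PROGRAMMING WITHOUT ABSOLUTE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

Markov decision processes with countably many states and actions are studied under a single assumption: the reward, or some majorant of it, has a convergent expected discounted sum under every policy. No growth condition is imposed, the convergence may be conditional, and the optimality equation may fail. It is shown that for each $\varepsilon>0$ some stationary policy is within $\varepsilon(1+Z)$ of optimal in every state, and within $\varepsilon Z$ when the action sets are finite. Here $Z$ is a finite function that vanishes under Harrison's conditions, and the linear dependence on $Z$ cannot be improved. Necessary and sufficient conditions are given for the existence of optimal and of $\varepsilon$-optimal stationary policies. The argument also applies without discounting, where it removes the general convergence condition from several basic theorems on stationary policies.

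## 1. Introduction

A basic question about a Markov decision process is whether one decision rule, used at all times, can be nearly optimal from all initial states at once. We consider it for countable state and action sets. The return $V(\pi)$ of a policy is the limit of its expected $n$-period discounted rewards, and $V^*$ is the optimal return.

For bounded rewards the question was settled by Maitra [13] and Blackwell [1]. Harrison [7] required instead that the expected one-step change in the reward, and the spread of the rewards within a state, be bounded. He proved that stationary $\varepsilon$-optimal policies then exist, and that optimal ones exist if the action sets are finite. Lippman [11], Wessels [20] and van Nunen [15] obtained such results with weighted norms; see [12] for a recent development.

The most general results come from total reward theory, surveyed by Feinberg [5]. For nonnegative rewards and finite $V^*$, Ornstein [16] found a stationary policy earning $(1-\varepsilon)V^*$. Van der Wal [19] allowed rewards of both signs. Under a hypothesis that holds for finite action sets, he found a stationary policy earning $V^*-\varepsilon V_+^*$, where $V_+^*$ is the optimal return for the positive part $r^+$ of the reward. He also proved that an optimal policy, if there is one, can be taken stationary. Feinberg and Sonin [6] approximated the best stationary return uniformly for arbitrary action sets, and van Dawen [2] derived uniform from pointwise near-optimality.

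The standing assumption of that theory is the *general convergence condition* (GCC): the expected total of $r^+$, discounted where appropriate, is finite for every policy and initial state. This excludes returns that exist through cancellation of gains and losses. It even excludes some of Harrison's models.

We show that no such absolute convergence is needed. It suffices that the return exist and be finite for every policy, either for $r$ or for a majorant of $r$. This covers both Harrison's conditions and the GCC. With discounting, our main result (Theorems 8 and 9) gives for each $\varepsilon>0$ a stationary policy $f$ with
$$V(f)\ge V^*-\varepsilon(1+Z),\qquad\text{and}\qquad V(f)\ge V^*-\varepsilon Z\ \text{ if the action sets are finite.}$$
The finite function $Z$ is the most that a policy can lose beyond the sum of its one-step losses. Theorem 11 determines exactly when $Z$ can be omitted from these bounds. Corollary 12 shows that $Z=0$ whenever our assumption holds for some larger discount factor. Thus, among the discount factors for which a model satisfies the assumption, Harrison's conclusions fail for at most one.

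Under the GCC, Theorems 8, 9 and 11(a) are variants of the results cited above. What is new, to our knowledge, is that they hold without it. Section 6 shows that the larger class of models cannot be reduced to the GCC by rewriting the reward.

Contraction mappings are not available, since $V^*$ need not satisfy the optimality equation. Section 2 states the assumption. In Section 3, Schur's theorem on $\ell^1$ is used to show that *differences* of returns behave as expectations should. In Section 4, a gliding hump argument shows that stationary policies are adequate from each fixed state. Section 5 makes this uniform by Ornstein's method.

## 2. The model and the assumption

The state space $S$ and the nonempty action sets $A_s$ are countable. Action $a$ in state $s$ earns a real reward $r(s,a)$ and leads to $t$ with probability $p(t\mid s,a)$. We write $P_av(s)=\sum_t p(t\mid s,a)v(t)$. The discount factor satisfies $0<\beta\le1$, and we say so whenever $\beta<1$ is needed.

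A history of length $n$ is a sequence $h=(s_0,a_0,\dots,s_n)$. A policy $\pi$ assigns to each history a distribution $q(\cdot\mid h)$ on $A_{s_n}$. The state, action and history at time $n\ge0$ are $\sigma_n$, $\alpha_n$ and $\eta_n$, and $E_s^\pi$ is expectation under $\pi$ from $s$. A decision rule $f$ selects one action $f(s)\in A_s$ in each state, and we identify it with the stationary policy that always uses it.

For any quantity $X(\pi)(s)$, we write $X(\pi\mid h)$ for its value when $\pi$ is replaced by its continuation after $h$ and $s$ by the last state of $h$. To *restart* with a policy is to apply it as though the present state were the initial one. A *submodel* is obtained by replacing each $A_s$ with a nonempty subset.

For a real function $u(s,a)$, define the $n$-period returns by $U_0=0$ and
$$U_{n+1}(\pi)(s)=\sum_a q(a\mid s)\Big[u(s,a)+\beta\sum_t p(t\mid s,a)\,U_n(\pi\mid s,a,t)\Big].\tag{1}$$
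Call $u$ *convergent* if, for all $\pi$ and $s$, the inner and outer series in (1) converge absolutely for each $n$, and
$$U(\pi)(s)=\lim_n U_n(\pi)(s)$$
exists and is finite. The first requirement only gives a meaning to the finite horizon returns. The limit in $n$ need be neither absolute nor uniform.

When the variables $u(\sigma_i,\alpha_i)$ are integrable, $U_n(\pi)(s)=\sum_{i<n}\beta^iE_s^\pi u(\sigma_i,\alpha_i)$. We use iterated sums because the conditions of [7] are imposed one step at a time.

**ASSUMPTION.** *There is a convergent $u$ with $r\le u$.*

The main case is $u=r$. The GCC says precisely that $u=r^+$ will do. The Assumption is inherited by submodels, and it is in force through Section 5.

Fix such a $u$ and put $c=u-r\ge0$. Let $C_n(\pi)$ and $C(\pi)$ be the expected discounted totals of $c$ over $n$ periods and over all periods. The $n$-period return is $V_n=U_n-C_n$. It obeys (1) with $r$ in place of $u$, the value $-\infty$ being allowed, so it does not depend on the choice of $u$. For every policy,
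$$V(\pi)=\lim_nV_n(\pi)=U(\pi)-C(\pi)$$
exists in $[-\infty,\infty)$. Put
$$V^*=\sup_\pi V(\pi),\qquad V^F=\sup_fV(f).$$
A policy is $\varepsilon$-optimal if $V(\pi)\ge V^*-\varepsilon$ in every state, and optimal if $V(\pi)=V^*$.

## 3. Returns can be compared at stopping times

We first show that convergence under every policy forces a uniform bound. In particular, $V^*<\infty$.

**LEMMA 1.** *$M(s)=\sup_{n,\pi}|U_n(\pi)(s)|$ is finite for each $s$.*

PROOF. Let $M_n=\sup_\pi|U_n(\pi)|$, and suppose that $M_n$ is finite everywhere, as it is for $n=0$. Continuations after distinct histories $(s,a,t)$ can be chosen independently. Absolute convergence of the inner series in (1) therefore gives $P_aM_n(s)<\infty$. Hence the absolute value of the bracket in (1) has a finite supremum $m(a)$ over all continuations. If $m$ were unbounded on $A_s$, suitable continuations and a suitable $q(\cdot\mid s)$ would destroy absolute convergence of the outer series. Thus $M_{n+1}(s)\le\sup_am(a)<\infty$.

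Now take policies $\pi_1,\pi_2,\dots$ and a probability vector $w$, and form the usual mixture $\pi$. That is, put $w_k(s)=w_k$ and
$$q(a\mid h)=\sum_kw_k(h)q_k(a\mid h),\qquad w_k(h,a,t)=w_k(h)q_k(a\mid h)/q(a\mid h),$$
leaving the weights unchanged if $q(a\mid h)=0$. Induction in (1) gives
$$U_n(\pi\mid h)=\sum_kw_k(h)U_n(\pi_k\mid h).$$
The bounds $P_aM_n<\infty$ and $\sup_a m(a)<\infty$ justify the two interchanges of summation.

For fixed $s$, the bounded sequences $(U_n(\pi_k)(s))_{k\ge1}$ thus define functionals on $\ell^1$ that converge, as $n\to\infty$, at every probability vector. They therefore converge at every element of $\ell^1$. By the uniform boundedness principle, $\sup_{n,k}|U_n(\pi_k)(s)|<\infty$. Since the policies $\pi_k$ were arbitrary, the lemma follows. ∎

Let $\pi^a$ take action $a$ at the initial state $s$ and then continue as $\pi$ does. Dominated convergence for $U$, and monotone convergence for $C$, now give
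$$V(\pi)(s)=\sum_aq(a\mid s)V(\pi^a)(s).\tag{2}$$

The limit cannot in general be taken inside the sum over $t$ in (1); see Example 1. The next lemma is the substitute. It uses Schur's theorem that a weakly Cauchy sequence in $\ell^1$ converges in norm ([18]; see [3, Chapter VII]). Two policies *agree before* a stopping time $\tau$ of $(\eta_n)$ if they use the same distribution at $\eta_n$ whenever $n<\tau$.

**LEMMA 2.** *If $\pi$ and $\pi'$ agree before $\tau$, then*
$$U(\pi')(s)-U(\pi)(s)=E_s^\pi\big[\beta^\tau\{U(\pi'\mid\eta_\tau)-U(\pi\mid\eta_\tau)\};\ \tau<\infty\big],\tag{3}$$
*and the integrand is integrable. If $V(\pi)(s)$ is finite, (3) also holds for $V$, with $-\infty$ allowed on both sides.*

PROOF. Let $H$ be the countable set of histories from $s$ at which $\tau$ occurs. For $h\in H$, of length $|h|$, let $\mu(h)$ be $\beta^{|h|}$ times the probability of $h$. This is the same under both policies. With $U_m=0$ for $m\le0$, put
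$$x_n(h)=\mu(h)\big[U_{n-|h|}(\pi'\mid h)-U_{n-|h|}(\pi\mid h)\big].$$
Let $W_n=\sup_\psi U_n(\psi)-\inf_\psi U_n(\psi)\le2M$. From (1), $\beta P_aW_n\le W_{n+1}$. We claim that
$$\sum_H|x_n(h)|\le W_n(s),\qquad \sum_Hx_n(h)=U_n(\pi')(s)-U_n(\pi)(s).$$
Use induction on $n$, for all $s,\tau,\pi,\pi'$ together. The cases $n=0$ and $\tau=0$ are clear. Otherwise the two policies have the same first action distribution. Subtract their equations (1) and apply the induction hypothesis after each $(s,a,t)$. The absolute sum is at most $\sum_aq(a\mid s)\beta P_aW_{n-1}(s)\le W_n(s)$, so the terms may be regrouped. This proves the claim.

For $J\subset H$, let $\pi_J$ follow $\pi'$ once a history in $J$ has occurred, and $\pi$ otherwise. By the claim,
$$\sum_Jx_n(h)=U_n(\pi_J)(s)-U_n(\pi)(s),$$
which converges as $n\to\infty$. The sequence $(x_n)$ is bounded in $\ell^1(H)$, and indicators span a dense subspace of $\ell^\infty(H)$. So $(x_n)$ is weakly Cauchy, and hence converges in norm to its coordinatewise limit. This is (3).

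For either policy, $C$ is the expected discounted total of $c$ before $\tau$ plus the expected discounted value of $C$ for the continuation. The first term is common to both policies. If $C(\pi)(s)<\infty$, subtraction gives the assertion for $V$. ∎

Call $b:S\to[0,\infty)$ *excessive* if $\beta P_ab(s)\le b(s)$ for all $s$ and $a$. Then $\beta^nb(\sigma_n)$ is a nonnegative supermartingale under every policy, so
$$E_s^\pi[\beta^\tau b(\sigma_\tau);\ \tau<\infty]\le b(s).\tag{4}$$
Nonnegative constants are excessive. So is
$$W=\sup_\pi U(\pi)-\inf_\pi U(\pi).$$
To see this, apply (3) with $\tau=1$ and a common first action, using nearly maximal continuations for $\pi'$ and nearly minimal ones for $\pi$.

## 4. Regret, splicing and policy improvement

Call $(s,a)$ *viable* if some policy that begins with $a$ has finite return from $s$. If $V(\pi)(s)$ is finite, that is, if $C(\pi)(s)<\infty$, then $\pi$ almost surely meets only viable pairs. We may therefore delete the other pairs, together with the states where $V^*=-\infty$. No finite return of a policy or rule is lost, and every policy is optimal in the deleted states.

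From now on all statements refer to the reduced model, in which $V^*$ is finite. Since a policy may depend on its initial state, a $\gamma$-optimal policy exists for every $\gamma>0$.

Define the *regret* of a policy and the *one-step loss* of an action by
$$D(\pi)=V^*-V(\pi),\qquad g(s,a)=\inf_\pi D(\pi^a)(s).$$
Then $0\le g<\infty$, and $\inf_ag(s,a)=0$ by (2). An action with $g(s,a)=0$ is *conserving*. Let $G_n(\pi)$ and $G(\pi)$ be the expected discounted totals of $g$ over $n$ periods and over all periods. Since $V^*\le\sup_\pi U(\pi)$, we have
$$D(\pi)\le W+C(\pi).\tag{5}$$

**LEMMA 3.** *For all $\pi$, $s$ and $n$,*
$$D(\pi)(s)=G_n(\pi)(s)+\beta^nE_s^\pi D(\pi\mid\eta_n).\tag{6}$$
*Moreover, $D(\pi)(s)$ is finite if and only if $G(\pi)(s)$ is finite.*

PROOF. Fix $(s,a)$ and a policy $\psi$ that begins with $a$ and has finite return from $s$. By (5), $\sum_tp(t\mid s,a)D(\psi\mid s,a,t)$ is finite. Compare $\pi^a$ with $\psi$ by Lemma 2, with $\tau=1$. This gives
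$$D(\pi^a)(s)=\kappa+\beta\sum_tp(t\mid s,a)D(\pi\mid s,a,t),$$
where $\kappa$ is finite and does not depend on $\pi$. Taking the infimum over continuations shows that $\kappa=g(s,a)$. By (2) we obtain (6) for $n=1$. All terms are nonnegative, so iteration gives (6) in general. In particular $G\le D$.

Suppose that $G(\pi)(s)<\infty$. Let $\pi'$ follow $\pi$ for $n$ periods and then restart with a $1$-optimal policy. By (6), $D(\pi')(s)\le G(\pi)(s)+1$. Hence
$$C_n(\pi)(s)\le C(\pi')(s)\le M(s)-V^*(s)+G(\pi)(s)+1.$$
The bound does not depend on $n$. Thus $C(\pi)(s)$ is finite, and so is $D(\pi)(s)$. ∎

When $D(\pi)(s)<\infty$, define the *residual loss* $R(\pi)(s)=D(\pi)(s)-G(\pi)(s)$. Since (6) also holds with $G$ in place of $D$,
$$R(\pi)(s)=\lim_m\beta^mE_s^\pi D(\pi\mid\eta_m)=\beta^nE_s^\pi R(\pi\mid\eta_n)\qquad(n\ge0).\tag{7}$$
The function in our main theorem is
$$Z(s)=\sup\{R(\pi)(s):D(\pi)(s)<\infty\}.$$
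By Lemma 3, every policy satisfies
$$D(\pi)\le G(\pi)+Z.\tag{8}$$

Under the GCC, $R(\pi)(s)=\lim_n\beta^nE_s^\pi V^*(\sigma_n)$. The conditions $G=0$ and $R=0$ are then the thrifty and equalizing properties of Dubins and Savage [4] and Hordijk [8].

**LEMMA 4.** *$Z$ is excessive, and $0\le Z\le W$.*

PROOF. If $D(\pi)(s)<\infty$, then (4) and (5) give
$$\beta^mE_s^\pi D(\pi\mid\eta_m)\le W(s)+C(\pi)(s)-C_m(\pi)(s).$$
Thus $0\le R(\pi)(s)\le W(s)$.

Next fix $(s,a)$, a finite set $K\subset S$ and $\gamma>0$. Take action $a$. If the next state $t$ lies in $K$, continue with a policy of finite regret and residual loss at least $Z(t)-\gamma$. Otherwise continue with a $1$-optimal policy. The resulting regret is finite by (6), so (7) gives $Z(s)\ge\beta\sum_{t\in K}p(t\mid s,a)Z(t)-\gamma$. Let $K$ increase to $S$ and $\gamma$ decrease to $0$. ∎

In particular, $Z\le V_+^*$ under the GCC.

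The next lemma is the central step. It says that policies with small one-step losses, however large their regret, do little harm when they are adopted at a suitable late time. Otherwise, alternating them with nearly optimal policies would produce a policy whose $n$-period returns oscillate. We write $\|\cdot\|$ for the supremum norm.

**LEMMA 5.** *Let $\psi_1,\psi_2,\dots$ be policies with $\sum_j\|G(\psi_j)\|<\delta$. For each $s$ there are a policy $\pi$ and times $n_1<n_2<\cdots$ such that*
$$G(\pi)(s)<\delta\qquad\text{and}\qquad\beta^{n_j}E_s^\pi D(\psi_j)(\sigma_{n_j})\to0.$$

PROOF. Put $\chi_{2j}=\psi_j$. Choose the policies $\chi_{2j-1}$ so nearly optimal that $\|D(\chi_{2j-1})\|\to0$ and $\delta'=\sum_i\|G(\chi_i)\|<\delta$.

We construct policies $\pi_i$ and times $0=N_1<N_2<\cdots$. Let $\pi_1=\chi_1$. For $i>1$, let $\pi_i$ follow $\pi_{i-1}$ for $N_i$ periods and then restart with $\chi_i$. Whatever times have been chosen, $G(\pi_i)(s)\le\delta'$, so $V(\pi_i)(s)$ is finite by Lemma 3. We may therefore choose $N_{i+1}>N_i$ so that
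$$|V_{N_{i+1}}(\pi_i)(s)-V(\pi_i)(s)|<1/i.$$

Let $\pi$ be the policy that agrees with $\pi_i$ before time $N_{i+1}$ for every $i$. Then $G(\pi)(s)\le\delta'$, and $V_{N_{i+1}}(\pi)=V_{N_{i+1}}(\pi_i)$. By the Assumption, $V_n(\pi)(s)$ converges. Hence $V(\pi_i)(s)\to V(\pi)(s)$, and (6) yields
$$\beta^{N_i}E_s^\pi D(\chi_i)(\sigma_{N_i})=D(\pi_i)(s)-G_{N_i}(\pi)(s)\ \longrightarrow\ D(\pi)(s)-G(\pi)(s).$$
The left side tends to $0$ along odd $i$, and so also along even $i$. Take $n_j=N_{2j}$. ∎

Howard's improvement step [9] remains valid when it is made in one state at a time.

**LEMMA 6.** *Let $D(f)$ be finite everywhere, and suppose that $g(t,a)+\beta P_aD(f)(t)<D(f)(t)$. Let $f'$ use $a$ at $t$ and agree with $f$ elsewhere. Then $V(f')\ge V(f)$, with strict inequality at $t$.*

PROOF. Start at $t$. Let $\pi_k$ use $a$ at the first $k$ visits to $t$, counting time $0$, and otherwise follow $f$. Put $x_k=V(\pi_k)(t)-V(f)(t)$. By (6), $x_1>0$.

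Let $\tau$ be the time of first return to $t$, and let $\kappa=E_t^{f'}[\beta^\tau;\tau<\infty]$. Lemma 2, applied to $\pi_1$ and $\pi_{k+1}$, gives $x_{k+1}=x_1+\kappa x_k$. Since $x_k\le D(f)(t)$ for all $k$, we have $\kappa<1$. Summing over successive returns to $t$ gives $C(f')(t)\le C(\pi_1)(t)/(1-\kappa)<\infty$.

Thus $x=V(f')(t)-V(f)(t)$ is finite. Lemma 2, applied to $\pi_1$ and $f'$, gives $x=x_1+\kappa x$, so $x>0$. For any other initial state, apply Lemma 2 to $f$ and $f'$ at the first visit to $t$. ∎

We can now show that stationary policies suffice from any one state. The rules used differ from a fixed rule in only finitely many states. Such classes were studied, under other hypotheses, by Rolph and Strauch [17].

**THEOREM 7.** *If $\beta<1$, or if every state has a conserving action, then $V^F=V^*$. In particular, $V^F=V^*$ whenever the action sets are finite.*

PROOF. For each $\gamma>0$ there is a rule $f$ with $G(f)\le\gamma$. Indeed, we can use conserving actions or, if $\beta<1$, actions with $g\le(1-\beta)\gamma$.

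Fix $s$ and $\delta>0$. Apply Lemma 5 to rules with $\sum_j\|G(f_j)\|<\delta$, and take $j$ large. We obtain a rule $f$ with $G(f)\le\delta$, a policy $\pi$ and a time $N$ such that
$$G_N(\pi)(s)+\beta^NE_s^\pi D(f)(\sigma_N)<\delta.$$
Define
$$v_0=D(f),\qquad v_{n+1}(t)=\inf_a\,[g(t,a)+\beta P_av_n(t)].$$
Backward induction shows that $v_N(s)$ is at most the left side of the preceding inequality. So $v_N(s)<\delta$.

Let $\Gamma_k$ be finite sets that increase to the set of all state-action pairs, and put
$$A_t^k=\{f(t)\}\cup\{a:(t,a)\in\Gamma_k\}.$$
Define $v_n^k$ like $v_n$, but with the infimum taken over $A_t^k$. Since $f(t)\in A_t^k$, (6) and (8) give $0\le v_n^k\le D(f)\le\delta+Z$. Also $P_aZ<\infty$. Induction on $n$ and dominated convergence therefore show that $v_n^k\downarrow v_n$ as $k\to\infty$. Fix $k$ with $v_N^k(s)<\delta$.

Only finitely many rules take their actions from the sets $A_t^k$. Starting from $f$, apply Lemma 6 among these rules for as long as possible. No rule can recur, so we end with a rule $f^*$ such that $D(f^*)\le D(f)$ and
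$$D(f^*)(t)\le g(t,a)+\beta P_aD(f^*)(t)\qquad(t\in S,\ a\in A_t^k).$$
By induction, $D(f^*)\le v_n^k$ for all $n$. Hence $D(f^*)(s)<\delta$. ∎

## 5. The uniform adequacy of stationary policies

We begin with finite action sets. The device of fixing a rule wherever it is already good is Ornstein's [16]; Kiefer, Mayr, Shirmohammadi and Totzke [10] adapted it to tail events. Our returns are not given as expectations of a function of the path. Lemma 2 and (8) are what allow the device to be used here.

**THEOREM 8.** *If every $A_s$ is finite, then for each $\varepsilon>0$ there is a rule $f$ with $V(f)\ge V^*-\varepsilon Z$.*

PROOF. Assume that $\varepsilon\le1$. Put $\varepsilon_k=\varepsilon2^{-k-1}$ and $\delta_k=\varepsilon_1+\cdots+\varepsilon_k$, with $\delta_0=0$. Let $s_1,s_2,\dots$ be a sequence in which every state occurs. Starting from the whole model $\mathcal M_0$, we construct decreasing submodels $\mathcal M_k$ such that
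$$m_k:=\inf\{D(\pi):\pi\text{ a policy of }\mathcal M_k\}\le\delta_kZ.$$
Throughout, $D$, $g$, $G$ and $Z$ refer to $\mathcal M_0$.

Given $\mathcal M_{k-1}$, choose one of its rules $f_k$ with
$$D(f_k)(s_k)\le m_{k-1}(s_k)+\varepsilon_k^2Z(s_k).\tag{9}$$
If $Z(s_k)>0$, this is possible by Theorem 7 applied to $\mathcal M_{k-1}$. Suppose that $Z(s_k)=0$. The set $\{Z=0\}$ cannot be left, since $Z$ is excessive, and $m_{k-1}$ vanishes on it. As the action sets are finite, $\mathcal M_{k-1}$ retains a conserving action in each state of this set. A rule that uses these actions satisfies (9), by (8).

Let
$$K_k=\{t:D(f_k)(t)\le m_{k-1}(t)+\varepsilon_kZ(t)\},$$
which contains $s_k$. Form $\mathcal M_k$ from $\mathcal M_{k-1}$ by allowing only $f_k(t)$ at each $t\in K_k$.

Any policy of $\mathcal M_{k-1}$ becomes a policy of $\mathcal M_k$ if it is switched permanently to $f_k$ on first entering $K_k$. By Lemma 2 and (4), the switch raises a finite regret by at most $\varepsilon_kZ$. Thus $m_k\le m_{k-1}+\varepsilon_kZ\le\delta_kZ$, as required.

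Let $\theta$ be the time of first exit from $K_k$. From $s_k$, let $\pi$ follow $f_k$ until $\theta$, and then restart with a policy of $\mathcal M_{k-1}$ whose regret is at most $m_{k-1}+\gamma$. By (9), Lemma 2 and the definition of $K_k$,
$$\varepsilon_k^2Z(s_k)\ge V(\pi)(s_k)-V(f_k)(s_k)\ge\varepsilon_kE_{s_k}^{f_k}[\beta^\theta Z(\sigma_\theta);\theta<\infty]-\gamma.$$
Since $\gamma>0$ is arbitrary,
$$E_{s_k}^{f_k}[\beta^\theta Z(\sigma_\theta);\theta<\infty]\le\varepsilon_kZ(s_k).\tag{10}$$

Every action set is eventually reduced to one element, so exactly one rule $f$ belongs to all the $\mathcal M_k$. Choose a policy $\pi_k$ of $\mathcal M_k$ with $D(\pi_k)\le m_k+1/k$. For large $k$, any given finite history has the same probability under $\pi_k$ as under $f$. Fatou's lemma gives
$$G(f)\le\liminf_kG(\pi_k)\le\tfrac12\varepsilon Z.$$
Hence $D(f)\le2Z$ by (8).

Finally, $f$ agrees with $f_k$ on $K_k$. Lemma 2 at time $\theta$, together with (9) and (10), gives
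$$D(f)(s_k)\le D(f_k)(s_k)+2\varepsilon_kZ(s_k)\le(\delta_k+2\varepsilon_k)Z(s_k)\le\varepsilon Z(s_k).\qquad∎$$

Countable action sets are handled by passing to a finite action submodel. For reductions of action sets under the GCC, compare [2] and [19].

**THEOREM 9.** *Let $\varepsilon>0$.*

(a) *Let $b\ge Z$ be excessive, and suppose that the supremum $V^F(s)$ is attained whenever $b(s)=0$. Then some rule $f$ satisfies $V(f)\ge V^F-\varepsilon b$.*

(b) *If $\beta<1$, or if every state has a conserving action, then some rule $f$ satisfies*
$$V(f)\ge V^*-\varepsilon(1+Z).$$

(c) *If the hypothesis of (b) holds and $r$ is itself convergent, then some rule $f$ satisfies $V(f)\ge(1-\varepsilon)V^*+\varepsilon\inf_\pi V(\pi)$.*

PROOF. (a) Take $\varepsilon_k$ and $\delta_k$ as above, and list the states without repetition as $s_1,s_2,\dots$. Choose rules $f_k$ with $V(f_k)(s_k)\ge V^F(s_k)-\varepsilon_kb(s_k)$. Let $\mathcal M'$ be the submodel that allows at $s_j$ only the actions $f_1(s_j),\dots,f_j(s_j)$.

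Define policies $\pi_k$, starting from $s_k$, recursively. Follow $f_k$ until the first visit to some $s_j$ with $j<k$, and then restart with $\pi_j$. These policies use only actions of $\mathcal M'$. We claim that
$$V(\pi_k)(s_k)\ge V^F(s_k)-\delta_kb(s_k).$$
This is trivial if $V^F(s_k)=-\infty$. Otherwise, the induction hypothesis and the inequality $V(f_k)\le V^F$ give
$$V(\pi_j)(s_j)-V(f_k)(s_j)\ge-\delta_{k-1}b(s_j)\qquad(j<k).$$
Lemma 2 and (4) then give $V(\pi_k)(s_k)\ge V(f_k)(s_k)-\delta_{k-1}b(s_k)$, which proves the claim.

Thus the optimal return $V'$ of $\mathcal M'$ is at least $V^F-\frac12\varepsilon b$. Regret measured from $V'$ is at most regret measured from $V^*$. So by (7), the function $Z'$ of $\mathcal M'$ satisfies $Z'\le Z\le b$ wherever $V'$ is finite. Elsewhere $V^F=-\infty$. Theorem 8, applied to $\mathcal M'$ with $\varepsilon/2$, gives the required rule.

(b) Take $b=1+Z$ in (a), and use Theorem 7.

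(c) Take $u=r$ and $b=W$ in (a), and use Lemma 4 and Theorem 7. Every policy is optimal in a state where $W=0$. ∎

We next determine when the term $Z$ can be dropped. The first step concerns models without one-step losses.

**LEMMA 10.** *If every action is conserving, then some rule is optimal.*

PROOF. Here $G=0$, so $D=R\le Z$ for every policy. Choose a policy $\psi$ with $D(\psi)\ge Z/2$ everywhere, and apply Lemma 5 with every $\psi_j$ equal to $\psi$. For each $s$ we obtain a policy under which the nonincreasing sequence $\beta^nE_s^\pi Z(\sigma_n)$ tends to $0$.

Consider the nonnegative reward $y(s,a)=Z(s)-\beta P_aZ(s)$. Its $n$-period return is $Z(s)-\beta^nE_s^\pi Z(\sigma_n)$. Hence $y$ is convergent, its optimal return is $Z$, every action is conserving for it, and all its regrets are at most $Z$. Apply Theorems 7 and 9(a) to $y$, with $b=Z$ and $\varepsilon=\frac12$. We obtain a rule $f$, with transition matrix $P$, such that
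$$L:=\lim_n\beta^nP^nZ\le Z/2.$$
Dominated convergence gives $L=\beta PL$. Therefore $L=\beta^nP^nL\le\frac12\beta^nP^nZ\to\frac12L$, and so $L=0$. Returning to the reward $r$, (7) gives $D(f)=R(f)\le\beta^nP^nZ\to0$. ∎

For $\gamma\ge0$, let $(B_\gamma)$ be the following condition: *some policy that uses only actions with $g(s,a)\le\gamma$ has bounded regret.* Equivalently, discarding all other actions leaves a submodel whose optimal return is within a constant of $V^*$.

**THEOREM 11.** (a) *If an optimal policy exists, then some rule is optimal.*

(b) *Let $\beta<1$. If a $\gamma$-optimal rule exists, then $(B_\gamma)$ holds. If $(B_\gamma)$ holds, then a $\gamma/(1-\beta)$-optimal rule exists.*

*Consequently, for $\beta<1$, an optimal rule exists if and only if $(B_0)$ holds, and $\varepsilon$-optimal rules exist for all $\varepsilon>0$ if and only if $(B_\gamma)$ holds for all $\gamma>0$.*

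PROOF. (a) An optimal policy has $G=0$, so it almost surely uses only conserving actions. These actions therefore form a submodel with optimal return $V^*$. By (6) they are all conserving in that submodel, and Lemma 10 applies.

(b) The first assertion follows from $g(s,f(s))\le D(f)(s)$.

Assume $(B_\gamma)$, and keep only the actions with $g\le\gamma$. Every policy of this submodel has $G\le\gamma/(1-\beta)$, and hence finite regret. Let $\rho$ be the infimum of $R(\pi)$ over these policies. It is bounded, by $(B_\gamma)$. By (7) with $n=1$, $\rho(s)\le\beta P_a\rho(s)$ for each retained action. Thus $\|\rho\|\le\beta\|\rho\|$, and $\rho=0$.

Give the submodel the reward $r+g$. It has the convergent majorant $u+g$, since $g$ is bounded there. The new return of $\pi$ is $V(\pi)+G(\pi)=V^*-R(\pi)$. So the new optimal return is $V^*$ and the new regret is $R$. By (7) and $\rho=0$, every action is conserving for the new reward. Lemma 10 gives a rule $f$ of the submodel with $R(f)=0$. Then $D(f)=G(f)\le\gamma/(1-\beta)$. ∎

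**COROLLARY 12.** *Suppose that the Assumption holds for a discount factor $\beta'$ with $\beta<\beta'\le1$. Then it holds for $\beta$, and $Z=0$. Hence an $\varepsilon$-optimal rule exists for every $\varepsilon>0$, and an optimal rule exists if the action sets are finite.*

PROOF. Let $u\ge r$ be convergent for $\beta'$, with $n$-period returns $U_n'$, and put $e_n=(\beta')^{-n}(U_{n+1}'-U_n')$. Subtracting consecutive instances of (1) gives
$$e_0(\pi)(s)=\sum_aq(a\mid s)u(s,a),\qquad e_{n+1}(\pi)(s)=\sum_aq(a\mid s)\sum_tp(t\mid s,a)\,e_n(\pi\mid s,a,t),\tag{11}$$
each series being absolutely convergent. Thus $U_n=\sum_{i<n}\beta^ie_i$ solves (1) for $\beta$. By Lemma 1 for $\beta'$, $(\beta')^ne_n(\pi)(s)$ is bounded in $n$ and $\pi$. So $U_n(\pi)(s)$ converges uniformly in $\pi$.

Let $D(\pi)(s)<\infty$. Let $\pi'$ follow $\pi$ for $n$ periods and then restart with a $\gamma$-optimal policy. By (6), $D(\pi')(s)\le G(\pi)(s)+\gamma$. Hence
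$$R(\pi)(s)-\gamma\le V(\pi')(s)-V(\pi)(s)\le2\sup_\psi|U(\psi)(s)-U_n(\psi)(s)|+C(\pi)(s)-C_n(\pi)(s).$$
The right side tends to $0$, so $Z=0$. Now apply Theorems 8 and 9(b). ∎

## 6. Remarks and examples

Harrison's existence theorems are a special case of Corollary 12. Let $\underline r(s)$ and $\bar r(s)$ be the infimum and supremum of $r(s,\cdot)$. His conditions make them finite, and make $P_a\underline r(s)$ and $P_a\bar r(s)$ absolutely convergent and within a constant $d$ of $r(s,a)$. Induction in (11) with $u=r$, as in [7, Lemma 1], gives $|e_n-e_0|\le nd$. So $r$ is convergent for every discount factor below $1$. The GCC can nevertheless fail, as it does when the reward performs a symmetric random walk whose $n$th step has size $\beta^{-n}$.

Corollary 12 also covers the weighted condition $r\le w$, $\beta P_aw\le\kappa w$, where $w\ge0$ and $\beta,\kappa<1$. There we take $u=w$.

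The examples below show the scope and the limits of the results. In them $\beta<1$, and unspecified rewards are zero. When we say that the process *pays $x$ at time $n$*, the state records the time and the reward is $\beta^{-n}x$.

**EXAMPLE 1.** *The optimality equation may fail.* There are no decisions. From a state $o$ the process enters branch $k\ge1$ with probability $2^{-k}$. This branch pays $2^k$ at time $k$ and $-2^k$ at time $k+1$. The reward is convergent, and the return from the start of each branch is $0$. But $V_n(o)=1$ for all $n\ge2$. Thus $V^*(o)=1$, whereas the optimality equation would give $0$.

**EXAMPLE 2.** *The GCC cannot be restored by rewriting the reward.* At $o$ the controller takes any finite number of tokens. At each later time the controller either waits or spends a token. Successive tokens pay $1,-1,1,\dots$, and the state records the number left and the next sign. Along each path the discounted partial sums lie in $\{0,1\}$ and are eventually constant, so $r$ is convergent.

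Suppose that a reward $r'$ satisfies the GCC, and that its return from $o$ differs from $V(\pi)(o)$ by a constant independent of $\pi$. Take $2k$ tokens, and let $\pi_i$ spend only at the times $N_1<\cdots<N_i$. The discounted $r'$-series along the path of $\pi_i$ converges absolutely. Choose $N_{i+1}$ so late that the absolute sum of its terms from that time on is below $\frac14$.

For odd $i$, the return of $\pi_i$ exceeds that of $\pi_{i-1}$ by $1$. Its $r'$-terms at the times in $[N_i,N_{i+1})$ therefore total more than $\frac12$. So $\pi_{2k}$ collects positive terms totalling more than $k/2$. Choosing $k$ at random with infinite mean contradicts the GCC.

**EXAMPLE 3.** *The error must be allowed to grow linearly in $Z$.* We use a stopping problem of a familiar kind. Let $\varphi>0$ satisfy $\varphi(x)/x\to0$ as $x\to\infty$, and put $d_n=\min\{2\varphi(\beta^{-n}),\beta^{-n}\}$. In state $n$ one may move to $n+1$, or stop with reward $\beta^{-n}-d_n$. Then $V^*(n)=\beta^{-n}$. Moving on is conserving, and never stopping earns nothing, so $Z(n)=\beta^{-n}$.

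A rule stops either at infinitely many states or at none beyond some point. In both cases $D(f)(n)\ge d_n$ for infinitely many $n$. Hence no rule satisfies $D(f)\le\varphi(Z)$. With $\varphi(x)=1+\sqrt x$, no rule even has bounded regret, so Corollary 12 fails for $\beta'=\beta$.

The constant $1$ in Theorem 9(b) is also needed. This is shown by a single state with rewards $-1/a$, $a=1,2,\dots$.

**EXAMPLE 4.** *Convergence under non-randomized policies is not enough.* At each time $n\ge0$ one may continue or stop. Stopping pays $2^{n+1}$ at time $n$ and $-2^{n+1}$ at time $n+1$. From the initial state, every non-randomized policy has return $0$. The policy that always stops with probability $\frac12$ has $V_n=1$ for all $n\ge1$.

**EXAMPLE 5.** *Convergence cannot be weakened to boundedness.* In a state $t$, two actions lead to deterministic paths whose $n$-period returns are $(-1)^n$ and $-(-1)^n$. If returns are defined by $\liminf V_n$, each rule earns $-1$ from $t$, while a fair coin earns $0$.

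Now add a state $o$ from which $t$ is reached in one step with probability $\beta/(1+\beta)$, and otherwise in two steps. Each rule has $V_n(o)=0$ for $n\ge3$. A policy that takes opposite actions at the two arrival times has $\limsup V_n(o)=2\beta^2/(1+\beta)$. So stationary policies are inadequate under either convention. For pathwise lower limits of total rewards, Mayr and Munday [14] show that even a step counter with finite memory is inadequate.
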